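# OPTIMAL STREAMING APPROXIMATION FOR FAIR SUBMODULAR MAXIMIZATION UNDER A KNAPSACK CONSTRAINT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Elements from groups $G_1,\dots,G_h$ arrive in a stream. The task is to maximize a monotone submodular function over sets of weight at most $B$ that contain between $\ell_i$ and $u_i$ elements of each group. The best previous streaming ratio with all constraints met exactly is $1/(5+\varepsilon)$ (Anonymous, 2026). We give a deterministic algorithm with ratio $1-1/e-\varepsilon$, which is optimal up to $\varepsilon$. It makes $O(1/\varepsilon^2)$ passes and, for integer weights, uses $\widetilde O_\varepsilon(K\log B)$ memory, where $K=\sum_i u_i$. With $d$ times as many passes, the factor $\log B$ falls to $(\log B)^{1/d}$. A variant achieves $1/2-\varepsilon$ in $O(1/\varepsilon^2)$ passes and $\widetilde O_\varepsilon(K)$ memory for arbitrary real weights. Both algorithms allow any number of groups and always return an exactly feasible set.

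## 1 INTRODUCTION

This paper concerns streaming fair submodular maximization under a knapsack constraint (S-FSMK). A typical instance is the choice of seeds for an influence campaign, where seeds have different prices and each community must be represented within given limits.

Known streaming ratios are far below the $1-1/e$ available under a cardinality constraint. Cui et al. (2024) obtain $1/12-O(\varepsilon)$ after halving the lower bounds. Anonymous (2026) meets all bounds and reaches $1/(5+\varepsilon)$ by reducing to a partition matroid and a knapsack. That reduction loses value, but the loss is easy to remove. The real obstacle is the reduced problem, for which the best streaming ratio we know of is the $1/(4+\varepsilon)$ of the same paper. The offline algorithm of Chekuri et al. (2010) enumerates elements of the optimum, which a few passes and small memory do not allow.

**Contributions.** Our main result, Theorem 5.1, attains $1-1/e-\varepsilon$. It has three ingredients.

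1. A small family of *templates* replaces the enumeration of elements. Only $O(1/\varepsilon)$ choices then need exact control of their cost.
2. One pass finds a nearly optimal continuous greedy direction, given a price for the budget.
3. A direction may exceed the budget. The price and the step length are adjusted between passes so that the final fractional solution respects it.

Table 1 lists the guarantees. The hidden dependence on $\varepsilon$ is exponential, so the results are of theoretical interest.

**Table 1:** Streaming guarantees for S-FSMK. The parameter $\Lambda$ is defined in Section 3.1 and is at most $\max\{2,B\}$ for integer weights. The integer $d\ge1$ is arbitrary.

| Work | Ratio | Passes | Memory | Fairness |
|---|---|---|---|---|
| Cui et al. (2024) | $1/12-O(\varepsilon)$ | 2 | $O(K)$ | Relaxed |
| Anonymous (2026) | $1/(7+\varepsilon)$ | 2 | $O(K)$ | Exact |
| Anonymous (2026) | $1/(5+\varepsilon)$ | $O(1/\varepsilon)$ | $\widetilde O_\varepsilon(K)$ | Exact |
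| **Theorem 5.1** | $1-1/e-\varepsilon$ | $O(d/\varepsilon^2)$ | $\widetilde O_\varepsilon(K(\log\Lambda)^{1/d})$ | Exact |
| **Theorem 5.2** | $1/2-\varepsilon$ | $O(1/\varepsilon^2)$ | $\widetilde O_\varepsilon(K)$ | Exact |

A cardinality constraint is a special case of S-FSMK, so its lower bounds apply. Beating $1-1/e$ by a constant takes superpolynomially many value queries (Nemhauser & Wolsey, 1978). Even with unlimited computation, a constant-pass algorithm needs $\Omega(n/K^2)$ space to beat $1-(1-1/K)^K$ by a constant factor for maximum coverage with $n$ sets (McGregor & Vu, 2016).

**Related work.** Offline algorithms for the fair problem appear in Li et al. (2025), Zhou et al. (2026) and Anonymous (2026). For a matroid alone, Feldman et al. (2026) obtain $1-1/e-\varepsilon$ in $O(1/\varepsilon^3)$ passes. Hajiaghayi et al. (2026) show that $\Theta(1/\varepsilon)$ passes are necessary and sufficient, given near-linear memory and polynomially many queries. For a knapsack alone, they obtain $1/2-\varepsilon$ in one pass. These streaming results do not cover the two constraints together.

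We use several earlier ideas.

- The base set and the addition and replacement operations are from Anonymous (2026).
- Continuous greedy is due to Călinescu et al. (2011). Feldman et al. (2026) implement it over several passes, and Chekuri et al. (2015) combine it with dual updates. Our price follows online gradient descent (Zinkevich, 2003), with a time-dependent scaling as in Feldman (2021).
- Our exchange rule adapts that of Chakrabarti & Kale (2015).
- Taking the cheapest element that reaches a guessed marginal value comes from Badanidiyuru & Vondrák (2014) and Ene & Nguyen (2019).
- Our fractional solutions use the extended multilinear extension of Buchbinder & Feldman (2024), who also split each direction into parts and round deterministically.
- Templates use shifting (Hochbaum & Maass, 1985), color coding (Alon et al., 1995) and universal hashing (Carter & Wegman, 1979).

## 2 PROBLEM AND PRELIMINARIES

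The ground set $N$ is the disjoint union of $G_1,\dots,G_h$ and carries weights $w(e)\ge0$. The function $f:2^N\to\mathbb R_{\ge0}$ is monotone and submodular. For any set function, we write $f(T\mid S)=f(S\cup T)-f(S)$. We assume $f(\varnothing)=0$, since a ratio for $f-f(\varnothing)$ implies the same ratio for $f$.

**Definition 2.1 (S-FSMK).** Given $B\ge0$ and integers $0\le\ell_i\le u_i\le|G_i|$, maximize $f(S)$ subject to
$$w(S)\le B,\qquad \ell_i\le|S\cap G_i|\le u_i\quad(i\in[h]).$$
Each pass presents the elements, with their groups and weights, in an arbitrary order. The value oracle may be queried on sets of elements held in memory.

Let $\mathrm{opt}$ be the optimal value, and assume $K=\sum_iu_i\ge1$. Memory counts stored elements and numbers. Logarithms written $\log$ are binary. Given $\varepsilon\in(0,1)$, put
$$k=\max\{100,\lceil22/\varepsilon\rceil\},\qquad\eta=1/k,\qquad\delta=\eta^2.$$
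In our bounds, $\widetilde O_\varepsilon$ hides a factor $2^{O(k^4\log k)}\log^{O(1)}(2K)$.

To *guess* a quantity is to run one branch for each of its possible values. All branches share the same passes. Complete proofs are in Appendix A.

## 3 A LOSSLESS FRAMEWORK FOR FSMK

### 3.1 Encoding solutions by slots

The first pass finds the set $C_i$ of the $\ell_i$ lightest elements of each group. Let $C=\bigcup_iC_i$ and $R=B-w(C)$. The instance is feasible exactly when $R\ge0$, which we assume.

Create $K$ *slots*: a base slot for each $c\in C$, and $u_i-\ell_i$ free slots for each group $i$. An *operation* is a pair $o=(s,e)$ that places element $e$ in slot $s$.

- The base slot of $c\in C_i$ accepts any $e\in\{c\}\cup(G_i\setminus C_i)$, at cost $\widetilde w(o)=w(e)-w(c)\ge0$.
- A free slot of group $i$ accepts any $e\in G_i\setminus C_i$, at cost $\widetilde w(o)=w(e)$.

A set $M$ of operations is *feasible* if it uses each slot at most once and $\widetilde w(M)\le R$. Its value is
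$$g(M)=f(\{e:(s,e)\in M\text{ for some }s\}).$$
Unlike Anonymous (2026), we treat keeping $c$ as an operation of cost zero, and we do not condition the objective on $C$.

**Lemma 3.1 (Lossless encoding).** *The function $g$ is normalized, monotone and submodular, and its maximum over feasible sets is $\mathrm{opt}$. From a feasible $M$ and $C$, one can construct an S-FSMK solution $S$ with $f(S)\ge g(M)$.*

Thus every ratio for a partition matroid and a knapsack transfers unchanged, including the offline ratio of Chekuri et al. (2010). The remaining work is to obtain $1-1/e-\varepsilon$ in a stream.

Each arriving element generates at most $K$ operations. We ignore those of cost greater than $R$. The second pass computes $m=\max_og(\{o\})$, taken as $0$ if there is no operation, and the least positive cost $w_{\min}$. Define
$$\Lambda=\max\{2,R/w_{\min}\},\qquad \mathcal B=\{0\}\cup\big(\{w_{\min}(1+\eta/2)^i:i=0,1,\dots\}\cap[0,R]\big).$$
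If no cost is positive, set $\Lambda=2$ and $\mathcal B=\{0\}$. The members of $\mathcal B$ are called *scales*, and $|\mathcal B|=O(k\log\Lambda)$.

We have $m\le\mathrm{opt}\le Km$. If $m=0$, then $C$ is optimal. Otherwise, guess $V\in\{2^im:0\le i\le\lceil\log K\rceil\}$ with $\mathrm{opt}\le V\le2\,\mathrm{opt}$, and divide $g$ by $V$. All later lemmas assume this guess is correct, so
$$1/2\le\mathrm{opt}\le1.\tag{3.1}$$

### 3.2 Templates

A *template* partitions the slots into *blocks*, each marked heavy, medium or light. We identify a block with the set of operations in its slots. There are fewer than $k$ heavy blocks. Each medium block $D$ has a cap $\kappa_D>0$, and we require
$$\beta:=1-\eta/4-\sum_{D\text{ medium}}\kappa_D>0.$$

For $b\ge0$, an operation is *$b$-admissible* in either of two cases:

- it lies in a medium block $D$ and costs at most $\kappa_Db$;
- it lies in a light block and costs at most $\eta^4b$.

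The *load* of an operation is $y_b(o)=\widetilde w(o)/(\beta b)$ if it is light and $b>0$, and is $0$ otherwise. Loads of sets are sums.

**Lemma 3.2 (Benchmark).** *There is an explicit family of $\widetilde O_\varepsilon(1)$ templates, depending only on $K$ and $k$, with the following property. For some template in the family, there are a scale $b^*\in\mathcal B$ and a feasible set $O^*=O_H\cup O_R$ such that:*

1. *$O_H$ consists of one operation from each heavy block, and $\widetilde w(O_H)+b^*\le R$.*
2. *$O_R$ consists of at most one operation from each other block. For every real $b\ge b^*$, its operations are $b$-admissible and $y_b(O_R)\le1$.*
3. *$g(O^*)\ge\mathrm{opt}-2\eta$.*

The proof deletes every $k$th optimal operation in order of cost. This frees budget for everything after the first deleted operation. Hashing then isolates the slots of the few expensive operations. We call the template of Lemma 3.2 *correct*.

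### 3.3 Fractional solutions and rounding

A *fractional solution* $x$ is a list of pairs $(U,\rho)$, where the *bin* $U$ is a set of operations and $\rho\in[0,1]$. Draw each bin independently with its probability $\rho$, and let $X(x)$ be the union of the drawn bins. Put
$$F(x)=\mathbb E\,g(X(x)),\qquad g_x(M)=\mathbb E\,g(M\mid X(x)).$$
The function $g_x$ is normalized, monotone and submodular, and
$$g(M)-F(x)\le g_x(M)\le g(M).\tag{3.2}$$
Appending bins cannot decrease $F$ or increase $g_x$. Our lists have $O(k^4)$ bins, so both quantities can be evaluated exactly with $2^{O(k^4)}$ queries.

Given a template, call $x$ *$b$-roundable* if the following hold.

- **(R1)** Every block $D$ satisfies $\sum_{(U,\rho)\in x}\rho|U\cap D|\le1$.
- **(R2)** Every non-heavy operation in $x$ is $b$-admissible, and $\sum_{(U,\rho)\in x}\rho\,y_b(U)\le1$.
- **(R3)** $W+b\le R$, where $W$ is the sum, over heavy blocks, of the largest cost of an operation of that block in $x$.

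**Lemma 3.3 (Exact rounding).** *Given $b$ and a $b$-roundable $x$ with $F(x)>\eta$, a deterministic procedure finds a feasible $M$ with $g(M)\ge F(x)-\eta$, without reading the stream.*

The procedure fixes one block at a time by conditional expectations. A quadratic penalty keeps the cost of the light operations near its mean.

## 4 A PRICED STREAMING PASS

Fix a template and a fractional solution $x$. We choose operations for the non-heavy blocks and distribute them among $k^2$ bins.

A *labeled operation* is a pair $(o,i)$ with $i\in[k^2]$. It has the block and load of $o$. For a set $A$ of labeled operations and $I\subseteq[k^2]$, let $A[I]$ be the set of operations that occur in $A$ with a label in $I$. Let $I_\rho$ contain each label independently with probability $\rho$, and define
$$\Phi_\rho(A)=\mathbb E\,g_x(A[I_\rho]),\qquad\Phi=\Phi_\delta/\delta.$$
These functions are normalized, monotone and submodular. The quantity $\Phi_\rho(A)$ is the gain in $F$ from appending all the bins $A[\{i\}]$, each with probability $\rho$. Moreover,
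$$\Phi_\rho((o,i)\mid A)=\rho\,\mathbb E\,g_x\big(o\mid A[I_\rho\cup\{i\}]\big).\tag{4.1}$$
The expectation in (4.1) is nonincreasing in $\rho$. Adding the members of $A$ one at a time therefore gives
$$\Phi_\rho(A)\ge\rho\,\Phi(A)\qquad(0<\rho\le\delta).\tag{4.2}$$

**Algorithm 1** PricedPass$(x,b,\lambda)$, for $b,\lambda\ge0$

1. Set $P\leftarrow\varnothing$, and set $p_D\leftarrow0$ for every non-heavy block $D$.
2. For each arriving $b$-admissible operation $o$, in block $D$, and each $i\in[k^2]$:
   - Set $a\leftarrow(o,i)$ and $\nu(a)\leftarrow\Phi(a\mid P)$.
   - If $(1-\eta)\nu(a)-\lambda y_b(o)>p_D$, remove from $P$ its member in $D$, if any, insert $a$, and set $p_D\leftarrow\nu(a)-\lambda y_b(o)$.
3. Return $P$ and $\Pi=\sum_Dp_D$.

**Lemma 4.1 (One-pass direction).** *Algorithm 1 uses $O(K)$ memory beyond that needed to store and evaluate $x$, and*
$$\Phi(P)\ge\Pi+\lambda y_b(P).$$
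*If the template is correct and $b\ge b^*$, then also*
$$\Pi+\lambda\ge g_x(O_R)-3\eta.$$

The operations ever accepted may have total value as large as $\Pi/\eta$. However, they are sampled at rate about $\eta^2$, so they hide only $O(\eta)\Pi$ of the benchmark's value.

## 5 A MULTI-PASS CONTINUOUS GREEDY ALGORITHM

### 5.1 Update rule and scale selection

The scale $b^*$ is unknown and can be much smaller than $R$. Given a target $v$, say that a run of Algorithm 1 *succeeds* if $\Pi+\lambda\ge v-3\eta$.

**Lemma 5.1 (Scale search).** *There is a procedure ScaleSearch$(x,\lambda,v)$ that makes $d$ passes, each with $O(|\mathcal B|^{1/d})$ parallel runs of Algorithm 1. If the template is correct and $v\le g_x(O_R)$, it returns the set $P$ and the scale $b$ of a successful run with $b\le b^*$.*

In Algorithm 2, $\tau$ is the elapsed time and $\omega$ is the load used so far. The price rises when load is used faster than time passes. A branch is abandoned if one of its searches finds nothing.

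**Algorithm 2** PricedContinuousGreedy$(\varepsilon,d)$

1. Make the two passes of Section 3.1. Report infeasibility if $R<0$, and return $C$ if $m=0$.
2. Guess $V$ and a template. Let $x$ be the empty list. Set $\tau,\omega,\mu\leftarrow0$ and $\alpha\leftarrow1$.
3. While $\max\{\tau,\omega\}\le1-\delta$, perform a *round*:
   - **(a)** Set $\lambda\leftarrow\mu/\alpha$. Guess $v\in\{0,\eta,\dots,1\}$, and set $(P,b)\leftarrow$ ScaleSearch$(x,\lambda,v)$.
   - **(b)** Set $y\leftarrow y_b(P)$ and $\rho\leftarrow\delta/(1+y)$. Append $(P[\{i\}],\rho)$ to $x$ for every $i\in[k^2]$.
   - **(c)** Guess $v_D\in\{0,\delta,\dots,1\}$ for each heavy block $D$. In one pass, find for each such $D$ a cheapest $a_D\in D$ with $g_x(\{a_D\})\ge v_D$. After the pass, append every $(\{a_D\},\rho)$ to $x$.
   - **(d)** Set $\tau\leftarrow\tau+\rho$, $\ \omega\leftarrow\omega+\rho y$, $\ \alpha\leftarrow(1+\rho)\alpha$ and $\mu\leftarrow\max\{0,\mu+k\rho(y-1)\}$.
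4. Apply the procedure of Lemma 3.3, using the largest scale returned in step 3(a).
5. Among $\varnothing$ and the feasible outputs of all branches, take the best under the unscaled objective. Decode it by Lemma 3.1.

Each round increases $\tau+\omega$ by exactly $\delta$. Hence in every branch,
$$\tau,\omega\le1\text{ throughout, and there are at most }2k^2\text{ rounds}.\tag{5.1}$$

### 5.2 Approximation analysis

Let $o_D$ be the member of $O_H$ in the heavy block $D$. The *correct branch* uses the correct $V$ and template. In each round it obtains $v$ and $v_D$ by rounding down the current values of $g_x(O_R)$ and $g_x(\{o_D\})$ to their grids. These values lie in $[0,1]$ by (3.1) and (3.2). Index the rounds from $0$, and let $x_t$ be the list at the start of round $t$.

**Lemma 5.2 (One-round progress).** *The correct branch is never abandoned. It always has $b\le b^*$ and $\widetilde w(a_D)\le\widetilde w(o_D)$. With $T=g(O^*)$, each round satisfies*
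$$F(x_{t+1})-F(x_t)\ge\rho_t\big(T-F(x_{t+1})-6\eta+\lambda_t(y_t-1)\big).\tag{5.2}$$

Apart from its last term, this is the usual continuous greedy inequality. The price update makes the weighted sum of these last terms almost nonnegative. If the load runs out early, that sum pays for the time lost.

**Lemma 5.3 (Multi-round recurrence).** *Suppose that (5.2) holds in every round for some $T$ with $0\le T-F(x_0)\le1$. Then the final list satisfies*
$$F(x)\ge T-\frac{T-F(x_0)}e-8\eta.$$

**Theorem 5.1.** *For every $\varepsilon\in(0,1)$ and integer $d\ge1$, Algorithm 2 is deterministic. On every feasible instance, it returns a set $S$ that satisfies the budget and all group bounds exactly, with*
$$f(S)\ge(1-1/e-\varepsilon)\,\mathrm{opt}.$$
*It makes $O(d/\varepsilon^2)$ passes. Its memory and its number of value queries per element in each pass are both $\widetilde O_\varepsilon(K(\log\Lambda)^{1/d})$.*

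The parameter $d$ may be chosen after the second pass. Taking $d=1+\lceil\log\log\Lambda\rceil$ gives memory $\widetilde O_\varepsilon(K)$. Setting all $\ell_i=0$ gives the theorem for any partition matroid together with a knapsack.

### 5.3 A variant with no dependence on the weights

If the heavy operations are fixed first, the remaining budget is known and no scale search is needed.

**Theorem 5.2.** *For arbitrary nonnegative real weights, a deterministic algorithm returns an exactly feasible $S$ with $f(S)\ge(1/2-\varepsilon)\,\mathrm{opt}$, using $O(1/\varepsilon^2)$ passes and $\widetilde O_\varepsilon(K)$ memory.*

## 6 CONCLUSION

For integer weights with polylogarithmically many bits, a budget and exact group quotas admit the same optimal constant-pass semi-streaming ratio as a cardinality constraint. Three questions remain open. Our $O(1/\varepsilon^2)$ passes exceed the $\Omega(1/\varepsilon)$ lower bound of Hajiaghayi et al. (2026). Our memory is exponential in a polynomial of $1/\varepsilon$. Finally, we do not know whether $1-1/e-\varepsilon$ is attainable in constantly many passes with near-linear memory independent of $\Lambda$.

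## A COMPLETE PROOFS

### A.1 Proof of Lemma 3.1

The marginal value of $(s,e)$ with respect to $M$ is the marginal value of $e$ with respect to the elements used by $M$. It is nonnegative and does not increase as $M$ grows. Also $g(\varnothing)=0$.

Given a feasible $M$, retain one operation for each element it uses. Then fill each empty base slot with its own base element, at cost zero. Since a base element fits only its own slot, the elements now used are distinct. Let $S$ be their set.

Group $i$ has all $\ell_i$ base slots filled and at most $u_i-\ell_i$ free slots filled, so its bounds hold. The weight of $S$ is $w(C)$ plus the cost of the retained operations, hence at most $B$. Monotonicity gives $f(S)\ge g(M)$.

Conversely, let $O$ be an optimal S-FSMK solution. Put each element of $O\cap C$ in its own slot. Since $|O\cap G_i|\ge\ell_i$, the other base slots of group $i$ can be filled with distinct elements of $(O\cap G_i)\setminus C_i$. The remaining $|O\cap G_i|-\ell_i$ elements fit in the free slots. These operations have value $f(O)$ and cost $w(O)-w(C)\le R$. ∎

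### A.2 Proof of Lemma 3.2

**The family.** Number the slots $1,\dots,K$. Put $q=2k^4$ and $Q=2q^2$. Consider the colorings
$$\chi(s)=((as+c)\bmod\pi)\bmod Q,$$
where $\pi$ is one of the first $\lceil Q\log(2K)\rceil$ primes, $1\le a<\pi$ and $0\le c<\pi$. Their number is polynomial in $k$ and $\log(2K)$.

Choose $\pi$ uniformly, and then $a,c$ uniformly. For distinct slots $s,s'$, the prime $\pi$ divides $s-s'$ with probability at most $1/Q$. If it does not, then $(as+c,as'+c)$ is a uniform pair of distinct residues modulo $\pi$, and these agree modulo $Q$ with probability at most $1/Q$. Thus
$$\Pr[\chi(s)=\chi(s')]\le1/q^2.\tag{A.1}$$

A member of the family is specified by:

- one of these colorings;
- fewer than $k$ heavy colors, and at most $k^4$ other colors, called medium;
- for each medium color, a cap in $\{\eta^6,2\eta^6,\dots,1\}$, subject to $\beta>0$.

The slots of each heavy or medium color form one block. Every other slot is a light block by itself. There are $2^{O(k^4\log k)}$ choices per coloring.

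**Freeing budget.** List an optimal set of operations as $o_1,o_2,\dots$ in nonincreasing order of cost. Put $\gamma_i=g(o_i\mid\{o_1,\dots,o_{i-1}\})$. These numbers sum to $\mathrm{opt}\le1$. By submodularity, every subset of the list has value at least the sum of its $\gamma_i$.

Choose $r\in[k]$ with $\sum_{i\equiv r\ (\mathrm{mod}\ k)}\gamma_i\le\eta$, and delete this residue class. Let $O_H=\{o_i:i<r\}$, and let $O'$ consist of the undeleted operations with $i>r$. Put $b'=\sum_{i\ge r}\widetilde w(o_i)$.

Each deleted operation costs at least as much as each of the next $k-1$ operations. The deleted cost is therefore at least $\eta b'$, so $\widetilde w(O')\le(1-\eta)b'$.

Let $b^*$ be the largest scale not exceeding $b'$. Either $b'=0$ or $w_{\min}\le b'\le R$, so $b'\le(1+\eta/2)b^*$. Hence
$$\widetilde w(O_H)+b^*\le R,\qquad\widetilde w(O')\le(1-\eta/2)b^*.\tag{A.2}$$
Let $O_M$ contain the operations of $O'$ that cost more than $\eta^4b^*$, and let $O_L=O'\setminus O_M$. Then $|O_M|\le k^4$ and $|O_H\cup O_M|\le q$.

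**Isolating slots.** By (A.1), two operations of $O_H\cup O_M$ share a color with probability less than $1/2$. A given operation of $O_L$ shares a color with one of them with probability at most $1/q$. By Markov's inequality, the $\gamma_i$ of all such operations of $O_L$ sum to more than $2/q$ with probability at most $1/2$.

Fix a coloring for which neither event occurs, and delete these operations from $O_L$. Put $O_R=O_M\cup O_L$. Since $2/q\le\eta$, property 3 holds. The set $O^*$ is feasible because it is a subset of a feasible set.

**Choosing caps.** Declare the colors of $O_H$ heavy and those of $O_M$ medium. Property 1 follows from (A.2).

If $b^*=0$, then $O_M$ is empty and all operations of $O_R$ cost zero, so property 2 holds. Otherwise, give the block of each $o\in O_M$ the cap $\widetilde w(o)/b^*$, rounded up to a multiple of $\eta^6$. The rounding adds at most $\eta^2$ in total. By (A.2),
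$$\beta\ge1-\frac\eta4-\eta^2-\frac{\widetilde w(O_M)}{b^*}\ge\frac{\widetilde w(O_L)}{b^*}+\frac\eta4-\eta^2>\frac{\widetilde w(O_L)}{b^*}.$$
Thus $\beta>0$, and property 2 holds at $b^*$. Increasing $b$ preserves admissibility and does not increase loads. ∎

### A.3 Proof of Lemma 3.3

An *occurrence* is an operation together with a pair $(U,\rho)$ of $x$ whose bin contains it. Independently for each block, select at most one of its occurrences, each with its probability $\rho$. This is possible by (R1).

Let $Z$ be the total cost of the selected light operations, and put $\bar Z=\mathbb EZ$. By (R2) and independence,
$$\bar Z\le\beta b,\qquad\operatorname{Var}Z\le\eta^4b\,\bar Z\le\eta^4b^2.$$
Set $\sigma=(Z-\bar Z)/b$, with $\sigma=0$ if $b=0$.

**The procedure.** Fix the selections one block at a time. Let $M$ be the set selected so far. Let $x^-$ be obtained from $x$ by deleting the operations of all processed blocks from the bins. Define
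$$\Psi=\mathbb E\,g(M\cup X(x^-))-100k^2\,\mathbb E[\sigma^2\mid\text{selections so far}].$$
The second term is computed from the means and variances of the remaining selections. Initially, $\Psi\ge F(x)-100\eta^2\ge F(x)-\eta$. For each block, make the selection that maximizes the new value of $\Psi$.

We show that $\Psi$ never decreases. Averaging over the next selection leaves the second term unchanged, so it suffices to consider the first.

Let $o_1,o_2,\dots$ be the occurrences in the next block. Let $J_j$ indicate that the bin of $o_j$ is drawn, and put $\rho_j=\mathbb EJ_j$. Let $Y$ be $M\cup X(x^-)$ with this block's operations removed. Then
$$\mathbb E\,g(M\cup X(x^-))\le\mathbb E\,g(Y)+\sum_j\mathbb E[J_j\,g(o_j\mid Y)]\le\mathbb E\,g(Y)+\sum_j\rho_j\,\mathbb E\,g(o_j\mid Y).$$
The first inequality is submodularity. The second holds because the bins are independent and forcing one to be drawn can only enlarge $Y$. The last expression is exactly the average of the new first term.

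Consequently, the final set satisfies
$$g(M)-100k^2\sigma^2\ge F(x)-\eta>0.\tag{A.3}$$

**Feasibility.** The set $M$ uses each block, and hence each slot, at most once. If $\sigma\le\eta/4$, then
$$\widetilde w(M)\le W+\sum_D\kappa_Db+\beta b+\eta b/4=W+b\le R.$$

Suppose instead that $\sigma>\eta/4$, so $b>0$. The heavy and medium operations of $M$ form a feasible set. Its light operations each cost at most $b$, and together cost at most $(1+\sigma)b$. Starting from singletons, merge two parts of the light operations whenever their total cost is at most $b$. At most one final part costs $b/2$ or less, so there are at most $3+2\sigma$ parts. Each is feasible, since $b\le R$.

By subadditivity, (3.1) and $4k\sigma>1$,
$$g(M)\le4+2\sigma\le(64k^2+8k)\sigma^2\le100k^2\sigma^2.$$
This contradicts (A.3). Hence $M$ is feasible, and (A.3) gives its value. ∎

### A.4 Proof of Lemma 4.1

There are at most $K$ nonempty blocks, and each holds one number and at most one labeled operation.

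For $a$ in the final set $P$, the value $\nu(a)$ was measured against a set containing all earlier members of the final $P$. By submodularity,
$$\Phi(P)\ge\sum_{a\in P}\nu(a)=\Pi+\lambda y_b(P).$$

For the second inequality, let $A$ be the set of all labeled operations ever accepted. Below, $p_D$ denotes the final value and $I=I_\delta$.

**Claim 1.** $\Phi(A)\le\Pi/\eta$.

Each $\nu(a)$ was measured against a subset of the previously accepted operations, so $\Phi(A)\le\sum_{a\in A}\nu(a)$. Accepting $a$ raises its block's number by more than $\eta\nu(a)\ge0$. Summing these increases proves the claim. It also shows that the numbers $p_D$ never decrease.

**Claim 2.** For each label $i$,
$$(1-\eta)\sum_{o\in O_R}\Phi((o,i)\mid A)\le\Pi+\lambda.$$

Let $o\in O_R$ lie in block $D$. Since $b\ge b^*$, the algorithm examined $(o,i)$. If it was accepted, its marginal value with respect to $A$ is zero. Otherwise, it failed the test against a subset of $A$ and a number no larger than $p_D$. In both cases,
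$$(1-\eta)\Phi((o,i)\mid A)\le p_D+\lambda y_b(o).$$
The operations of $O_R$ lie in distinct blocks and have total load at most $1$. Summing proves the claim.

**Claim 3.** Some label $i$ satisfies $\mathbb E\,g_x(A[I\cup\{i\}])\le2\delta\,\Phi(A)$.

Let $A_i$ be the set of members of $A$ with label $i$. Conditioning on whether $i\in I$ gives
$$\Phi(A)-\Phi(A\setminus A_i)=\mathbb E\,g_x(A[I\cup\{i\}])-\mathbb E\,g_x(A[I\setminus\{i\}]).$$
The sets $A_i$ partition $A$, so by submodularity the left sides sum to at most $\Phi(A)$. There are $1/\delta$ labels, so one left side is at most $\delta\Phi(A)$. Finally,
$$\mathbb E\,g_x(A[I\setminus\{i\}])\le\mathbb E\,g_x(A[I])=\delta\Phi(A),$$
which proves the claim.

Take the label from Claim 3. Monotonicity, submodularity and (4.1), followed by the three claims, give
$$g_x(O_R)\le\mathbb E\,g_x(A[I\cup\{i\}])+\sum_{o\in O_R}\Phi((o,i)\mid A)\le2\eta\Pi+\frac{\Pi+\lambda}{1-\eta}\le\frac{\Pi+\lambda}{1-3\eta}.$$
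Since $g_x(O_R)\le1$, it follows that $\Pi+\lambda\ge g_x(O_R)-3\eta$. ∎

### A.5 Proof of Lemma 5.1

Put $z=\lceil(|\mathcal B|+1)^{1/d}\rceil$. Maintain an interval $\mathcal C$ of the sorted list $\mathcal B$, initially the whole list.

In each pass, test at most $z-1$ scales of $\mathcal C$. Choose them to split the untested scales into intervals of length at most $\lfloor|\mathcal C|/z\rfloor$, some possibly empty. If a test succeeds, record the run with the smallest successful scale and keep the interval just below it. Otherwise, keep the last interval. After $d$ passes, $\mathcal C$ is empty. Return the last recorded run.

Throughout, the scale immediately below $\mathcal C$, if there is one, has failed. The scale immediately above $\mathcal C$, if there is one, is the last recorded success.

Under the hypotheses, Lemma 4.1 shows that every run with scale at least $b^*$ succeeds, whatever the stream order. The largest scale therefore cannot fail, so some run is recorded. The returned scale $b$ is either the smallest scale or the successor of a failed scale. Every failed scale is less than $b^*$, and $b^*\in\mathcal B$. Hence $b\le b^*$. ∎

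### A.6 Proof of Lemma 5.2

Let $x'$ be the list after step 3(b). By Lemma 5.1, the search returns a successful run with $b\le b^*$. Using (4.2), Lemma 4.1 and $v\ge g_{x_t}(O_R)-\eta$, we get
$$F(x')-F(x_t)\ge\rho_t(\Pi+\lambda_ty_t)\ge\rho_t\big(g_{x_t}(O_R)-4\eta+\lambda_t(y_t-1)\big).\tag{A.4}$$

In step 3(c), the operation $o_D$ meets the target $v_D$. Thus $a_D$ exists and costs no more than $o_D$. There are fewer than $k$ heavy blocks, so
$$\sum_Dv_D\ge\sum_Dg_{x'}(\{o_D\})-k\delta\ge g_{x'}(O_H)-\eta.$$
Among the new heavy bins, the probability that only $\{a_D\}$ is drawn is at least $\rho_t(1-\delta)^k\ge\rho_t(1-\eta)$. These events are disjoint, and $g_{x'}(O_H)\le1$. Therefore
$$F(x_{t+1})-F(x')\ge\rho_t(1-\eta)\sum_Dv_D\ge\rho_t\big(g_{x'}(O_H)-2\eta\big).\tag{A.5}$$

Finally, $g_{x_t}\ge g_{x'}$, subadditivity and (3.2) give
$$g_{x_t}(O_R)+g_{x'}(O_H)\ge g_{x'}(O^*)\ge T-F(x')\ge T-F(x_{t+1}).$$
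Adding (A.4) and (A.5) proves (5.2). ∎

### A.7 Proof of Lemma 5.3

Put $\Gamma_t=T-F(x_t)$ and $\Delta_t=\rho_t(y_t-1)$, so $|\Delta_t|\le\delta$. Symbols without a subscript denote final values.

Inequality (5.2) reads
$$(1+\rho_t)\Gamma_{t+1}\le\Gamma_t+6\eta\rho_t-\lambda_t\Delta_t.$$
Multiply by $\alpha_t$ and sum over the rounds. Since $\alpha_t\lambda_t=\mu_t$ and $\alpha_t\rho_t=\alpha_{t+1}-\alpha_t$,
$$\alpha\Gamma\le\Gamma_0+6\eta(\alpha-1)-\sum_t\mu_t\Delta_t.\tag{A.6}$$

The update of $\mu$ implies $\mu_{t+1}^2\le\mu_t^2+2k\mu_t\Delta_t+k^2\delta^2$. There are at most $2k^2$ rounds, so
$$\sum_t\mu_t\Delta_t\ge\frac{\mu^2}{2k}-k^3\delta^2=\frac{\mu^2}{2k}-\eta.$$
Let $\zeta=\max\{0,\omega-\tau\}$. The update also gives $\mu\ge0$ and $\mu\ge k\sum_t\Delta_t=k(\omega-\tau)$. Hence $\mu\ge k\zeta$. Substituting in (A.6) and using $1\le\alpha\le e^\tau\le e$ yields
$$\Gamma\le\frac{\Gamma_0}\alpha+6\eta-\frac{k\zeta^2}{2e}.\tag{A.7}$$

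At termination, $\tau+\zeta=\max\{\tau,\omega\}>1-\delta$. Thus
$$\ln\alpha\ge\sum_t(\rho_t-\rho_t^2)\ge\tau-\delta\ge1-2\delta-\zeta.$$
The function $e^{-s}$ is $1$-Lipschitz on $[0,1]$, so $1/\alpha\le1/e+2\delta+\zeta$. Since $0\le\Gamma_0\le1$, (A.7) gives
$$\Gamma\le\frac{\Gamma_0}e+6\eta+2\delta+\Big(\zeta-\frac{k\zeta^2}{2e}\Big)\le\frac{\Gamma_0}e+6\eta+2\delta+\frac{e\eta}2\le\frac{\Gamma_0}e+8\eta.\qquad∎$$

### A.8 Proof of Theorem 5.1

**Feasibility and value.** Step 5 considers only feasible sets of operations, so the output satisfies all constraints by Lemma 3.1.

In the correct branch, $F(x_0)=0$ and $\mathrm{opt}-2\eta\le T\le1$. Lemmas 5.2 and 5.3 give
$$F(x)\ge(1-1/e)\,\mathrm{opt}-10\eta>\eta.$$
Let $\bar b\le b^*$ be the largest scale returned. We check that $x$ is $\bar b$-roundable.

- Round $t$ adds at most one occurrence to each block, with probability $\rho_t$. Since $\tau\le1$, (R1) holds.
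- An operation admissible at $b_t$ is admissible at $\bar b$, with no larger load. The total load is therefore at most $\sum_t\rho_ty_t=\omega\le1$, which gives (R2).
- Lemma 5.2 gives $W\le\widetilde w(O_H)$, so (R3) follows from Lemma 3.2.

By Lemma 3.3 and (3.1), this branch outputs a feasible set of value at least
$$(1-1/e)\,\mathrm{opt}-11\eta\ge(1-1/e-22\eta)\,\mathrm{opt}\ge(1-1/e-\varepsilon)\,\mathrm{opt}.$$

**Resources.** By (5.1), there are at most $2+2k^2(d+1)$ passes.

There are $\widetilde O_\varepsilon(1)$ choices of $V$ and the template. The number of target sequences is at most
$$\big((k+1)(k^2+1)^k\big)^{2k^2}=2^{O(k^3\log k)}.$$
Thus there are $\widetilde O_\varepsilon(1)$ branches.

Each branch stores $O(k^4)$ bins containing $O(k^2K)$ occurrences. It makes $O((k\log\Lambda)^{1/d})$ simultaneous runs of Algorithm 1. This gives the memory bound.

In one run, an element generates at most $k^2K$ labeled operations, and each requires $2^{O(k^4)}$ queries. Step 3(c) obeys the same bound. Rounding evaluates $O(k^2K)$ expectations per branch, for a further $\widetilde O_\varepsilon(K)$ queries in total. ∎

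### A.9 Proof of Theorem 5.2

**The algorithm.** Perform steps 1 and 2 of Algorithm 2, and set $A=\varnothing$. Process the heavy blocks in turn, with one pass each. For block $D$, guess $v_D\in\{0,\delta,\dots,1\}$ and add to $A$ a cheapest $a_D\in D$ with $g(a_D\mid A)\ge v_D$.

Put $b=R-\widetilde w(A)$. Abandon the branch if $b<0$ or some $a_D$ does not exist. Otherwise, run step 3 from the list $x_0$ consisting of the single pair $(A,1)$, with two changes: replace the scale search by one call to PricedPass$(x,b,\lambda)$, and omit step 3(c). Round at $b$ and finish with step 5.

This takes at most $2+k+2k^2$ passes. The count in Appendix A.8, with one run per branch, gives memory $\widetilde O_\varepsilon(K)$.

**The analysis.** Consider the branch with the correct $V$ and template, in which each $v_D$ is the current value of $g(o_D\mid A)$ rounded down to its grid. Then $\widetilde w(A)\le\widetilde w(O_H)$, so $b\ge b^*$. By submodularity, the final set $A$ satisfies
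$$g(A)\ge\sum_Dv_D\ge g(O_H\mid A)-\eta.$$
Set $T=g(A\cup O_R)$. Then $0\le T-g(A)\le g(O_R)\le1$, and
$$\mathrm{opt}-2\eta\le g(O^*)\le T+g(O_H\mid A)\le T+g(A)+\eta.\tag{A.8}$$

Because $X(x_t)$ always contains $A$, we have $g_{x_t}(O_R)\ge T-F(x_t)\ge T-F(x_{t+1})$. Lemma 4.1 and (4.2) therefore give (5.2) in every round. By Lemma 5.3 and (A.8),
$$F(x)\ge T-\frac{T-g(A)}e-8\eta\ge\frac{T+g(A)}2-8\eta\ge\frac{\mathrm{opt}}2-10\eta>\eta.$$

The list $x$ is $b$-roundable. Each heavy block has one occurrence, of probability $1$, and $W+b=R$. The remaining conditions follow from (5.1), as in Appendix A.8. Lemmas 3.3 and 3.1 now give an exactly feasible solution of value at least $\mathrm{opt}/2-11\eta\ge(1/2-\varepsilon)\,\mathrm{opt}$. ∎
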